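# Minimax Rates for Semi-supervised Quantile Treatment Effects with Nearly Noiseless Outcomes

Claude

*Autonomous unpublished manuscript*

**Abstract.** The semi-supervised (SS) efficiency bound for the quantile treatment effect (QTE) tends to zero as the covariates come to determine the outcome. We find the best possible accuracy in this regime. There are $n$ labeled and $N\ge n$ unlabeled observations, with covariate density bounded above and below on $[0,1]^d$, $d\ge2$. Each potential outcome lies within $\sigma\to0$ of an $\alpha$-Hölder function of the covariates and has a positive Lipschitz density near its quantile. The propensity score satisfies overlap and is known to $L_2$ accuracy $O(n^{-1/2})$. With $\varrho=\sigma+n^{-\alpha/d}$, the minimax rate is
$$\min\{(\varrho/n)^{1/2},\ (\varrho^2/n)^{2/5},\ \varrho\}+N^{-1/2}.$$
The first term is the order suggested by the efficiency bound. For $\varrho\ll n^{-1/3}$ and sufficiently large $N$, it can be beaten. For noiseless outcomes the exponent has elbows at $\alpha/d=1/3$ and $\alpha/d=2$, and is always below the exponent for the average treatment effect. We also treat other orders of smoothness of the outcome distribution and, when $\sigma\ge n^{-\alpha/d}$, any accuracy of the propensity score.

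## 1. Introduction

In a semi-supervised (SS) study, covariates and treatment are recorded for many individuals and the outcome for few. Chakrabortty and Dai (2022), henceforth CD, constructed SS estimators of the average treatment effect (ATE) and the quantile treatment effect (QTE) for such data. With correct and sufficiently accurate nuisance estimators, these attain the efficiency bound of the model in which the law of treatment and covariates is known.

The gain from the unlabeled data is largest when the covariates nearly determine the outcome. This happens with the output of a simulator, and plausibly with a precisely measured phenotype of a sequenced virus. In the limit the efficiency bound is zero, and root-$n$ theory says only that the error is $o_p(n^{-1/2})$. We ask how small the error can be. For the QTE the answer has three regimes, and the efficiency bound describes only one of them.

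### 1.1. Problem setup

Let $T\in\{0,1\}$ be the treatment, $X$ the covariates and $Y(0),Y(1)$ the potential outcomes. The labeled data $\mathcal L$ are $n$ independent copies of $(Y(T),T,X)$. The unlabeled data $\mathcal U$ are $N\ge n$ further independent copies of $(T,X)$.

**Causal parameter of interest.** Fix $\tau\in(0,1)$, and let $\theta_0(t)$ be the $\tau$-quantile of $Y(t)$. The QTE is $\Delta:=\theta_0(1)-\theta_0(0)$. When discussing one arm, we write $Y$, $F$ and $\theta_0$ for $Y(1)$, its distribution function and its quantile.

**Basic assumptions.** For $\alpha>0$, let $\|g\|_\alpha$ be the maximum of the sup norms of the derivatives of $g$ up to order $j=\lceil\alpha\rceil-1$ and the $(\alpha-j)$-Hölder constants of those of order $j$. Fix $\gamma\ge1$ and a constant $L>2$.

**Assumption 1.1.** $T$ is independent of $\{Y(0),Y(1)\}$ given $X$, and $\pi(x):=P(T=1\mid X=x)\in[1/L,1-1/L]$.

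**Assumption 1.2.** On $I_0:=[\theta_0-1/L,\theta_0+1/L]$, we have $\|F\|_\gamma\le L$ and $F'\ge1/L$ almost everywhere.

The case $\gamma=2$, a positive Lipschitz density, corresponds to Assumption 3.1 of CD with uniform constants. The case $\gamma=1$ asks only for a density bounded above and below.

### 1.2. Related literature

**SS inference.** The QTE estimator of CD applies a doubly robust correction to the indicator $I(Y<\theta)$. Its expansion (their Theorem 3.1) has a root-$n$ leading term and a remainder containing the product of the two nuisance errors. Kim et al. (2024) give minimax lower bounds for SS U-statistics. Mou, Wainwright and Bartlett (2022) give finite-sample bounds for linear functionals with a known propensity score. These lower bounds do not cover the problem studied here.

**Quantile treatment effect.** Firpo (2007) derived the supervised efficiency bound. Under Hölder conditions on the nuisance functions, Zhang, Liu and Zhang (2026) obtain the same rates for the QTE as for the ATE. Smoothing a sample quantile is classically a second-order improvement (Falk, 1984). For the ATE, optimality of the product remainder with black-box nuisance estimators was studied by Balakrishnan, Kennedy and Wasserman (2023) and Jin and Syrgkanis (2024). We use their way of modeling a black-box propensity score.

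**Noiseless outcomes.** The mean of a smooth function can be estimated at the rate $n^{-1/2-\alpha/d}$ (Bakhvalov, 1959). See Krieg, Novak and Sonnleitner (2022) for independent sampling points, and Blanchet et al. (2023) for moments. For quantiles, surrogate predictions have been used as control variates (Cannamela, Garnier and Iooss, 2008) and as plug-ins (Enss et al., 2016).

The closest precedent for our estimator is Giles, Nagapetyan and Ritter (2015). They smooth the indicator in multilevel Monte Carlo to reduce the variance of a difference between two approximations, and we borrow this idea. We know of no earlier minimax rate for the present problem, even without treatment assignment.

### 1.3. Our contributions

(I) We construct an SS estimator from any outcome predictor with controlled residuals, and bound its error for an arbitrary covariate space (Theorem 2.1). At low noise it improves polynomially on the order of the efficiency bound.

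(II) We prove lower bounds for Hölder outcome models in dimension $d\ge2$ (Theorem 4.1). They match the upper bound if the propensity error is $O(n^{-1/2})$, or if the noise dominates the interpolation error (Corollary 4.1).

(III) The main difficulty is the noiseless lower bound. The usual random bumps make the distribution of the outcome rough, and so leave the model. We construct random smooth functions whose values at the sample points are uncertain, although the distribution of their values is prescribed exactly (Lemma A.3).

### 1.4. Organization of the rest of the article

Section 2 introduces the estimator and Section 3 supplies an outcome predictor. Section 4 gives the lower bounds, and Section 5 concludes. All proofs are in the Appendix.

## 2. SS estimation for the QTE

**Notations.** We write $\mathbb E_n$ and $\mathbb E_N$ for averages over $\mathcal L$ and $\mathcal U$. Positive constants $c,C$ may change from line to line, and depend only on $L,\gamma,\tau,d,\alpha$ and fixed smooth functions. For $\varrho,\eta\in(0,1]$, define
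$$b(\varrho,\eta):=\max\{\varrho,\ (\eta\varrho)^{2/(2\gamma+1)},\ \eta^2\},$$
$$\Omega(\varrho,\eta):=\frac{\eta\varrho}{b(\varrho,\eta)^{1/2}}=\min\{\eta\varrho^{1/2},\ (\eta\varrho)^{2\gamma/(2\gamma+1)},\ \varrho\},\tag{2.1}$$
and set $\Omega(0,\eta):=0$. Directly from the definitions,
$$\Omega\le\varrho\le b\le1,\qquad \Omega\le b^\gamma,\qquad \eta\le b^{1/2}.\tag{2.2}$$
Also, $\Omega$ is increasing in each argument, and at most doubles when one argument doubles.

### 2.1. A family of SS estimators

Let $\hat\pi$ estimate the propensity score and let $\hat m$ predict the outcome. We require that $\mathcal L$ be independent of $(\hat\pi,\hat m)$, and that $\mathcal U$ be independent of $\hat m$. Thus $\hat\pi$ may be fitted on $\mathcal U$, and $\hat m$ on held-out labels.

**Assumption 2.1.** $\hat\pi\in[1/L,1-1/L]$ and $E\int(\hat\pi-\pi)^2dP_X\le s_N^2\le1$.

**Assumption 2.2.** For a new observation, the residual $e:=\hat m(X)-Y$ satisfies $Ee^4\le\varrho^4$. Moreover, $E(e^4\mid Y)\le\varrho^4$ on the event $\{Y\in I_0\}$.

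**Remark 2.1.** The residual includes both noise and estimation error, and need not have mean zero. Suppose, for example, that $Y=m(X)+\sigma\epsilon$, where $m(X)$ has a bounded density and $\epsilon$ is independent of $X$ with a finite fourth moment. Then Bayes' formula and Assumption 1.2 give Assumption 2.2 for $\hat m=m$, with $\varrho\asymp\sigma$.

Put $\eta:=\max(n^{-1/2},s_N)$ and $b:=b(\varrho,\eta)$. Let $k$ be a smooth kernel supported in $[-1,1]$, with integral one and vanishing moments of orders $1,\dots,\lceil\gamma\rceil-1$. Define
$$G(v):=\begin{cases}I(v\ge0),&b=\varrho,\\ \int_{-\infty}^{v/b}k(u)\,du,&b>\varrho,\end{cases}$$
$$\hat F(y):=\mathbb E_N\,G\{y-\hat m(X)\}+\mathbb E_n\Big[\frac{T}{\hat\pi(X)}\big(G(y-Y)-G\{y-\hat m(X)\}\big)\Big].\tag{2.3}$$

Let $\tilde\theta$ be the empirical $\tau$-quantile of $\hat m(X)$ over $\mathcal U$. If $\Omega(\varrho,\eta)=\varrho$ or $N^{-1/2}\ge\varrho$, set $\hat\theta:=\tilde\theta$. Otherwise move from $\tilde\theta$ to a crossing of the level $\tau$:
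$$\hat\theta:=\begin{cases}\sup\{y\le\tilde\theta:\hat F(y)<\tau\},&\hat F(\tilde\theta)\ge\tau,\\ \inf\{y\ge\tilde\theta:\hat F(y)\ge\tau\},&\hat F(\tilde\theta)<\tau.\end{cases}\tag{2.4}$$
No density estimate is needed.

**Theorem 2.1.** *Suppose Assumptions 1.1, 1.2, 2.1 and 2.2 hold with $\varrho=\varrho_n\to0$. Put $r_n:=\Omega(\varrho,\eta)+N^{-1/2}$. For every $\lambda\ge1$ and all sufficiently large $n$, uniformly over distributions satisfying the assumptions,*
$$P(|\hat\theta-\theta_0|>\lambda r_n)\le C\lambda^{-1/2}.$$

The control arm is handled by replacing $(T,\hat\pi)$ with $(1-T,1-\hat\pi)$. The difference $\hat\Delta$ of the two estimators then has the same rate.

### 2.2. Efficiency comparison

**Remark 2.2 (Beating the order of the efficiency bound).** Let $X$ be uniform, $\pi\equiv1/2$ and $Y=X_1+\sigma\epsilon$, with independent $\epsilon$ uniform on $[-1,1]$. For small $\sigma$, the efficient variance in Section 3.2 of CD is
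$$2E[F(\theta_0\mid X)\{1-F(\theta_0\mid X)\}]=2\sigma/3.$$
Thus the leading term of their estimator has standard deviation at least $(2\sigma/3n)^{1/2}$, whatever the outcome model.

Now take $\gamma=2$, $\sigma=n^{-1/2}$ and $N\ge n^{8/5}$. That standard deviation is of order $n^{-3/4}$, whereas Theorem 2.1 gives $n^{-4/5}$, uniformly over a class containing this law.

This does not contradict the efficiency theory for a fixed distribution. The least favorable submodel puts a jump in the density of $Y$. When $\sigma\ll n^{-1/3}$, a Lipschitz density cannot imitate that jump on the relevant scale.

**Remark 2.3 (Comparison with the ATE).** Suppose $\hat m$ is bounded. Replacing $G(y-\cdot)$ by the identity in (2.3) gives an ATE estimator of the type studied by CD. The Chebyshev and Cauchy–Schwarz inequalities bound its error by $O_p(\eta\varrho+N^{-1/2})$. By (2.1), the term $\Omega$ exceeds $\eta\varrho$ by the factor $b^{-1/2}$.

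## 3. Choice and estimation of the outcome model

Fix a known function $\hat\pi:[0,1]^d\to[1/L,1-1/L]$. Let $\mathcal P(\sigma,s_N)$ be the set of distributions satisfying Assumption 1.1, Assumption 1.2 in both arms, and the following conditions.

1. $X$ has a density on $[0,1]^d$ with values in $[1/L,L]$.
2. $\|\pi-\hat\pi\|_{L_2(P_X)}\le s_N$.
3. For $t=0,1$, there is a function $m_t$ with $\|m_t\|_\alpha\le L$ and $|Y(t)-m_t(X)|\le\sigma$ almost surely.

Use the first $\lfloor n/2\rfloor$ labeled observations for training. Let $\hat m$ be a measurably chosen function with $\|\hat m\|_\alpha\le L$ and $|\hat m(X_i)-Y_i|\le\sigma$ at every treated training point. The set of such functions is compact and contains $m_1$.

**Proposition 3.1.** *Uniformly over $\mathcal P(\sigma,s_N)$,*
$$\sup_xE|\hat m(x)-m_1(x)|^4\le C(\sigma+n^{-\alpha/d})^4.$$

This gives Assumption 2.2, so Theorem 2.1 applies to the remaining labeled observations.

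**Corollary 3.1.** *If $\sigma\to0$, then uniformly over $\mathcal P(\sigma,s_N)$,*
$$\hat\Delta-\Delta=O_p\{\Omega(\sigma+n^{-\alpha/d},\eta)+N^{-1/2}\}.$$

## 4. Limits of SS estimation for the QTE

**Theorem 4.1.** *Let $d\ge2$ and $\hat\pi\equiv1/2$, and let $L$ exceed a constant depending only on $d,\alpha,\gamma,\tau$. There is $c>0$ such that, for all large $n$, all finite $N\ge n$ and all $\sigma,s_N\in[0,1]$,*
$$\inf_{\check\Delta}\ \sup_{P\in\mathcal P(\sigma,s_N)}P\Big[|\check\Delta-\Delta|\ge c\big\{N^{-1/2}+\Omega(\sigma,\eta)+\Omega(n^{-\alpha/d},n^{-1/2})\big\}\Big]\ge\frac14.$$
*The infimum is over all estimators based on $\mathcal L\cup\mathcal U$. The last term is a lower bound even when the outcomes are noiseless, $X$ is known to be uniform and $\pi$ is known to equal $1/2$.*

The monotonicity and doubling properties of $\Omega$ now give the following.

**Corollary 4.1.** *In the setting of Theorem 4.1, suppose $\sigma\to0$, and either $s_N=O(n^{-1/2})$ or $n^{-\alpha/d}=O(\sigma)$. Then the minimax rate in probability for $\Delta$ is*
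$$\Omega(\sigma+n^{-\alpha/d},\eta)+N^{-1/2}.$$

**Table 1.** Minimax rates for $\gamma=2$, $d\ge2$ and $s_N=O(n^{-1/2})$, with $\varrho=\sigma+n^{-\alpha/d}$. The term $N^{-1/2}$ is to be added.

| Residual scale | Rate | Range when $\sigma=0$ | Exponent when $\sigma=0$ | Attained by |
|---|---|---|---|---|
| $\varrho\ge n^{-1/3}$ | $(\varrho/n)^{1/2}$ | $\alpha/d\le1/3$ | $\frac12+\frac{\alpha}{2d}$ | corrected indicator |
| $n^{-2}\le\varrho\le n^{-1/3}$ | $(\varrho^2/n)^{2/5}$ | $1/3\le\alpha/d\le2$ | $\frac25+\frac{4\alpha}{5d}$ | corrected smoothed indicator |
| $\varrho\le n^{-2}$ | $\varrho$ | $\alpha/d\ge2$ | $\frac\alpha d$ | plug-in $\tilde\theta$ |

**Remark 4.1 (Noiseless outcomes).** Every exponent in Table 1 is below the exponent $1/2+\alpha/d$ attained for the ATE. For Lipschitz functions on the square, the QTE rate is $n^{-4/5}+N^{-1/2}$, against $n^{-1}+N^{-1/2}$ for the ATE. Unlabeled data therefore keep improving the QTE rate until $N\asymp n^{8/5}$. For $\alpha\ge2d$, no bias correction improves on the plug-in rate, although it does so for the ATE when $N$ is large enough.

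**Remark 4.2 (Role of the Lipschitz density).** For $\gamma=1$, the middle term in (2.1) is a weighted geometric mean of the other two, so smoothing cannot improve the rate. The middle regime comes entirely from smoothness of the marginal density. In CD's expansion, that condition serves only to control a Taylor remainder.

**Remark 4.3 (The product remainder).** For a deterministic outcome, the natural outcome model $I\{\hat m(X)\le\theta\}$ has $L_2$ error $O(\varrho^{1/2})$. The product remainder in CD's expansion is then $O(s_N\varrho^{1/2})$.

Let $\gamma=2$ and $n^{-\alpha/d}\le\sigma\to0$. By Corollary 4.1, root-$n$ estimation is possible if and only if
$$\min\{s_N\sigma^{1/2},\ (s_N\sigma)^{4/5},\ \sigma\}=O(n^{-1/2}).$$
For $s_N=n^{-1/4}$, this reads $\sigma=O(n^{-3/8})$. The product bound and the plug-in bound each require $\sigma=O(n^{-1/2})$.

## 5. Concluding discussion

As outcomes become nearly deterministic, the ATE and the QTE cease to share a rate. For the QTE, the efficiency bound gives the right order only above a threshold noise level. Below it, the smoothness of the marginal outcome distribution enters the rate.

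**Extensions.** Several questions are not settled here.

- The two bounds need not match when both $s_N\gg n^{-1/2}$ and $\sigma\ll n^{-\alpha/d}$.
- The lower bound does not cover $d=1$.
- The noiseless construction uses an outcome function whose gradient vanishes at a point. Assumption 1.2 permits this, and excluding it may change the rate.
- Our estimator uses the values of $\alpha,\gamma,\sigma,s_N$ and $L$. We do not address adaptation or sharp constants.

## Appendix A. Technical details

### A.1. Preliminary lemmas

The first lemma is a version of the standard maximal inequality for monotone processes (van der Vaart and Wellner, 1996).

**Lemma A.1.** *Let $f_1,\dots,f_n$ be i.i.d. right-continuous random functions of bounded variation on $I=[y_0,y_1]$. Put $H_i:=|f_i(y_0)|+\mathrm{TV}_I(f_i)$. Then*
$$E\sup_{y\in I}\Big|n^{-1}\sum_i\{f_i(y)-Ef_i(y)\}\Big|\le4(EH_1^2/n)^{1/2}.$$

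**Lemma A.2.** *Under Assumptions 1.2 and 2.2, let $|y-\theta_0|\le1/(2L)$ and $\varrho\le u\le1/(4L)$. Then*
$$E\big[|e|^jI(|Y-y|\le u+|e|)\big]\le C\varrho^ju\qquad(j=0,2).$$

From now on, fix a smooth $K:\mathbb R\to[0,1]$ supported in $[-1,1]$, with $K(0)=1$.

**Lemma A.3.** *Let $d\ge2$. There are constants $c_*,C_*,C_0,C_1,\dots$ such that the following holds for all $A,h\in(0,c_*]$. There are an integer $M\ge1$ and disjoint cells $Q_{il}\subset(0,1)^d$ of volume $(2h)^d$, arranged in at most $C_*M$ groups, indexed by $i$, of $M$ cells each. For every array $\xi=(\xi_{il})$ with $|\xi_{il}|\le c_*$, there is a smooth function $g_\xi:[0,1]^d\to[0,1]$ with these properties.*

*(i) $g_\xi(z)=z_1$ near the boundary, and $\|D^j(g_\xi-z_1)\|_\infty\le C_jAh^{-j}$ for all $j\ge0$.*

*(ii) Outside the cells, $g_\xi$ does not depend on $\xi$. On $Q_{il}$, it depends only on $\xi_{il}$.*

*(iii) If the coefficients in every group have average $a$, then*
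$$\mathrm{vol}\{g_\xi\le y\}=y+\beta aA\,K(6y-3)\qquad(0\le y\le1),$$
*where $\beta\in[1/C_*,C_*]$ does not depend on $\xi$.*

### A.2. Proof of Lemma A.1

Symmetrize with independent signs $\epsilon_i$, at the cost of a factor 2. Given the functions, the Jordan decomposition provides independent random pairs $(t_i,s_i)\in I\times\{-1,1\}$ with $f_i(y)=H_iE\{s_iI(t_i\le y)\}$.

By Jensen's inequality, it suffices to bound $E\sup_y|\sum_i\epsilon_is_iH_iI(t_i\le y)|$. Condition on the pairs and sort the $t_i$. Doob's inequality then gives the bound $2(\sum_iH_i^2)^{1/2}$. Taking expectations completes the proof. ∎

### A.3. Proof of Lemma A.2

If $2u<|Y-y|\le u+|e|$, then $|e|\ge|Y-y|/2$. Hence the indicator is at most
$$I(|Y-y|\le2u)+4e^2|Y-y|^{-2}I(|Y-y|>2u).$$
On $\{Y\in I_0\}$, condition on $Y$, whose density there is at most $L$. This event contributes at most $4L\varrho^ju+4L\varrho^{j+2}/u\le8L\varrho^ju$.

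On $\{Y\notin I_0\}$, the indicator vanishes unless $|e|\ge1/(4L)$. This event contributes at most $16L^2\varrho^{j+2}\le16L^2\varrho^ju$. ∎

### A.4. Proof of Lemma A.3

We specify each function through its level sets. As with boundary fragments (Korostelev and Tsybakov, 1993), volumes are then linear in the perturbation. Write $z=(z_1,z')$, and take $c_*\le1/120$ small.

*Step 1: a shear that preserves the distribution.* Let $M:=\lfloor(12h)^{1-d}/10\rfloor$, so that $M\asymp h^{1-d}$. Choose points $c_1,\dots,c_{10M}\in[1/4,3/4]^{d-1}$ that are $6h$-separated in the maximum norm.

Let $\Lambda$ be a smooth odd function supported in $(-3,3)^{d-1}$ and equal to its first argument on $[-2,2]^{d-1}$. Put
$$S(z'):=\sum_l\Lambda\{(z'-c_l)/h\},\qquad\text{so that }\int S=0.$$
Let $\kappa$ be smooth, compactly supported in $(0,1)$ and equal to one on $[1/8,7/8]$. Define $g_0(z)$ as the solution of
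$$g_0-A\,\kappa(g_0)\,S(z')=z_1.\tag{A.1}$$
For small $c_*$, the left side is an increasing bijection of $[0,1]$ with derivative at least $1/2$. Therefore
$$\mathrm{vol}\{g_0\le y\}=\int\{y-A\kappa(y)S(z')\}\,dz'=y.$$

The solution is a fixed smooth function of $(z_1,AS(z'))$, so its derivatives of order $j$ are $O(h^{-j})$. Since $g_0-z_1=A\kappa(g_0)S$, property (i) holds for $g_0$.

*Step 2: the cells.* Put $w:=h+A$, and let $y_i:=1/4+ih/2$ for integers $i\ge0$ with $y_i\le3/4$. For $l\equiv i\pmod{10}$, let $Q_{il}$ be the image of $u\in[-1,1]^d$ under
$$z_1=y_i+h\Big(u_1+\frac Awu_2\Big),\qquad z_2=c_{l,1}+h\Big(u_1-\frac hwu_2\Big),\qquad z_j=c_{l,j-1}+hu_j\quad(j\ge3).$$
This affine map has absolute determinant $h^d$, and the inverse of its linear part has norm $O(1/h)$.

Each cell lies within maximum-norm distance $2h$ of $(y_i,c_l)$. Cells sharing an index $l$ have centers at least $5h$ apart, so all cells are disjoint. Each group has $M$ cells. There are at most $1+1/h\le C_*M$ groups, because $d\ge2$.

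On $Q_{il}$, we have $S=(z_2-c_{l,1})/h$. Substitution in (A.1) gives
$$g_0=z_1+\frac Ah(z_2-c_{l,1})=y_i+wu_1,$$
since these values lie where $\kappa=1$.

*Step 3: profiles with a prescribed sum.* Let $\chi:\mathbb R\to[0,1]$ be smooth, supported in $[-1/2,1/2]$ and equal to one on $[-1/3,1/3]$. Put $W(y):=\sum_i\chi\{(y-y_i)/w\}$. Counting grid points shows that, on a neighborhood of $[1/3,2/3]$,
$$W\ge\frac{2w}{3h},\qquad|W^{(j)}|\le C\frac wh\,w^{-j}.$$
Define
$$\phi_i(y):=\frac wh\,\chi\Big(\frac{y-y_i}w\Big)\frac{K(6y-3)}{W(y)},$$
taken to be zero outside $[1/3,2/3]$. Then $\phi_i$ is supported in $|y-y_i|\le w/2$, its derivative of order $j$ is $O(w^{-j})$, and
$$\sum_i\phi_i(y)=\frac whK(6y-3).\tag{A.2}$$

*Step 4: the perturbation.* Fix a nonzero smooth $\psi\ge0$, compactly supported in $(-1,1)^{d-1}$. Set $g_\xi=g_0$ outside the cells. On $Q_{il}$, let $g_\xi$ solve
$$g_\xi+\xi_{il}A\,\phi_i(g_\xi)\,\psi(u_2,\dots,u_d)=y_i+wu_1.\tag{A.3}$$
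Since $A\le w$, the left side has derivative at least $1/2$ in $g_\xi$ when $c_*$ is small. The solution equals $g_0$ whenever $|u_1|\ge1/2$ or $\psi=0$. Thus $g_\xi$ is smooth, takes values in $[0,1]$ and satisfies (ii).

In terms of $\tilde g:=(g_\xi-y_i)/w$, equation (A.3) has coefficients with uniformly bounded derivatives of each order. By implicit differentiation, the $u$-derivatives of $\tilde g$ are uniformly bounded too. Since $g_\xi-g_0=-\xi_{il}A\phi_i(g_\xi)\psi$, its $u$-derivatives are $O(A)$. Returning to the coordinates $z$ gives (i).

Finally, within $Q_{il}$,
$$\{g_\xi\le y\}=\{y_i+wu_1\le y+\xi_{il}A\phi_i(y)\psi\}.$$
So this cell changes $\mathrm{vol}\{g_0\le y\}$ by exactly $h^d(A/w)\,\xi_{il}\phi_i(y)\int\psi$. Summing over cells and using (A.2) gives (iii), with $\beta=Mh^{d-1}\int\psi$. ∎

### A.5. Proof of Theorem 2.1

Fix $\lambda\ge1$ and let $n$ be large.

*Step 1: the initial estimator.* Let $\hat H$ be the empirical distribution function of $\hat m(X)$ over $\mathcal U$, and put $v_n:=\varrho+N^{-1/2}$. For $|y-\theta_0|\le1/(2L)$, Lemma A.2 gives
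$$E|\hat H(y)-F(y)|\le N^{-1/2}+P(|Y-y|\le|e|)\le Cv_n.$$
At $y=\theta_0\pm\lambda v_n$, we have $|F(y)-\tau|\ge\lambda v_n/L$. Markov's inequality therefore yields
$$P(|\tilde\theta-\theta_0|>\lambda v_n)\le C/\lambda.\tag{A.4}$$
If $\Omega=\varrho$ or $N^{-1/2}\ge\varrho$, then $v_n\le2r_n$ and the theorem follows.

Otherwise $b>\eta^2$. Hence $b\to0$, and either $b=\varrho$ or $b^\gamma=\Omega$. Also $v_n\le2b$ and $r_n\le2b$.

*Step 2: a local uniform bound.* Let $I:=[\theta_0-2\lambda b,\theta_0+2\lambda b]$ and
$$D(y):=G(y-Y)-G\{y-\hat m(X)\}.$$
Let $H$ be the absolute value of $D$ at the left endpoint of $I$, plus its total variation on $I$. Then $\sup_I|D|\le H$, and $H=0$ unless $|Y-\theta_0|\le(2\lambda+1)b+|e|$.

If $b=\varrho$, then $H\le3$. If $b>\varrho$, then $H\le(\|k\|_\infty+\|k'\|_1)|e|/b$. Lemma A.2, with $j=0$ and $j=2$ respectively, gives
$$EH^2\le C\lambda\varrho^2/b.\tag{A.5}$$

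Let $\mathbb P$ denote expectation over a new observation with $(\hat m,\hat\pi)$ fixed. By Assumption 1.1,
$$\begin{aligned}\hat F(y)-F(y)={}&(\mathbb E_N-\mathbb P)G\{y-\hat m(X)\}+(\mathbb E_n-\mathbb P)\{TD(y)/\hat\pi\}\\&+\mathbb P\{(\pi/\hat\pi-1)D(y)\}+\{\mathbb PG(y-Y)-F(y)\}.\end{aligned}$$
We bound the expected supremum over $I$ of each term in absolute value.

- The first is at most $CN^{-1/2}$, by Lemma A.1.
- The second is at most $Cn^{-1/2}(EH^2)^{1/2}$, by Lemma A.1.
- The third is at most $Ls_N(EH^2)^{1/2}$, by the Cauchy–Schwarz inequality.
- The fourth is zero if $b=\varrho$. Otherwise it equals $\int\{F(y-bu)-F(y)\}k(u)\,du=O(b^\gamma)=O(\Omega)$.

Together with (A.5) and (2.1), these bounds give
$$E\sup_I|\hat F-F|\le C\lambda^{1/2}r_n.\tag{A.6}$$

*Step 3: the crossing.* By (A.4) and (A.6), with probability at least $1-C\lambda^{-1/2}$, we have $\tilde\theta\in I$ and $\sup_I|\hat F-F|<\lambda r_n/L$.

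The points $\theta_0\pm\lambda r_n$ belong to $I$. On this event, $\hat F<\tau$ on $I\cap(-\infty,\theta_0-\lambda r_n]$ and $\hat F>\tau$ on $I\cap[\theta_0+\lambda r_n,\infty)$. Either branch of (2.4) therefore gives $|\hat\theta-\theta_0|\le\lambda r_n$. ∎

### A.6. Proof of Proposition 3.1

We use the usual norming-set argument of scattered data approximation (Wendland, 2005). Put $g:=\hat m-m_1$. Then $\|g\|_\alpha\le2L$, and $|g|\le2\sigma$ at the treated training points.

On polynomials of degree below $\alpha$ on the unit cube, $\|\nabla R\|_\infty\le C\|R\|_\infty$. Hence there is an integer $q=q(d,\alpha)$ with the following property. If a cube $Q$ is divided into $q^d$ equal subcubes and a point $x_i$ is chosen in each, then $\sup_Q|R|\le2\max_i|R(x_i)|$ for all such polynomials.

Given $x$ and $t\in(0,1]$, take a cube $Q\subset[0,1]^d$ of side $t$ containing $x$. The Taylor polynomial of $g$ at $x$ is within $Ct^\alpha$ of $g$ on $Q$. If every subcube contains a treated training point, it follows that $|g(x)|\le4\sigma+Ct^\alpha$.

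A training observation is treated and falls in a given subcube with probability at least $L^{-2}(t/q)^d$. Thus
$$P\{|g(x)|>4\sigma+Ct^\alpha\}\le q^d\exp(-cnt^d).$$
This also holds for $t>1$ once $C\ge2L$. Integrating the tail proves the claim. ∎

### A.7. Proof of Theorem 4.1

It suffices to prove each of the three terms separately. We use Le Cam's method (Tsybakov, 2009, Chapter 2) in the following form. Suppose $\Delta$ is constant under each of two priors on $\mathcal P(\sigma,s_N)$, and the two values differ by at least $2\epsilon$. Suppose also that the two mixture laws of the data are within total variation distance $1/2$. Then every estimator errs by at least $\epsilon$ with probability at least $1/4$ under some law in the class.

In every construction, $Y(0)=X_2$ with $X_2$ uniform, so $\theta_0(0)=\tau$. The treated distribution has the form
$$F(y)=\tau+\nu(y-y_*)+DK\{(y-y_*)/w\}\qquad(|y-y_*|\le w+1/L),\tag{A.7}$$
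where $\nu\in[1,2]$, $w\le1$ and $0\le D\le cw^\gamma$ for a small $c$.

The last term of (A.7) has derivative at most $1/2$ in absolute value and $\gamma$-Hölder norm at most one. So the density lies in $[1/2,3]$, and Assumption 1.2 holds. Moreover, $\theta_0=y_*$ if $D=0$, and $\theta_0\in[y_*-w,\,y_*-D/3]$ in general.

Put $\tau_0:=\min(\tau,1-\tau)/2$.

**Part 1: the term $N^{-1/2}$.** Let $Y(1)=X_1$ and $\pi\equiv1/2$. Let the covariates be independent, with $X_2,\dots,X_d$ uniform and $X_1$ having distribution function $x+DK\{(x-\tau)/\tau_0\}$.

Compare $D=0$ with $D=cN^{-1/2}$. Then (A.7) holds. The Kullback–Leibler divergence is at most $C(n+N)D^2$, which is small for small $c$.

**Part 2: the term $\Omega(\sigma,\eta)$.** Assume $\sigma>0$. Let $X$ be uniform, $b:=b(\sigma,\eta)$ and $w:=\tau_0b$. Let $u:[0,1]\to\{-1,1\}$ be constant on each of $J$ equal intervals, and have average $a\ge0$. Define $Y(1)$ by
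$$Y(1)+c_1\sigma\,u(X_2)\,K\{(Y(1)-\tau)/w\}=X_1.$$
Since $\sigma\le b$, the left side is increasing in $Y(1)$ for a small $c_1\le1$.

We have $|Y(1)-X_1|\le\sigma$. Also $Y(1)=X_1$ outside the band $B:=\{|X_1-\tau|\le w\}$, which has probability at most $b$. Formula (A.7) holds with $y_*=\tau$ and $D=c_1\sigma a$.

Compare $a=0$ with a rational $a\in[c_2\eta b^{-1/2}/2,\ c_2\eta b^{-1/2}]$, where $c_2\le1/4$ is small. By (2.2), $a\le1/4$, and $D\asymp c_2\Omega(\sigma,\eta)$ satisfies $D\le cw^\gamma$.

As a prior, arrange the required numbers of positive and negative signs uniformly at random. Let $J\to\infty$ along suitable multiples, with $n$ and $N$ fixed. The sampled units then occupy distinct intervals with probability tending to one. So the mixture law converges in total variation to the model in which each unit has its own independent sign with mean $a$. It remains to compare these limiting models.

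If $\eta=n^{-1/2}$, take $\pi\equiv1/2$. Only labeled units in $B$ reveal their signs. The Kullback–Leibler divergence is at most $nba^2\le c_2^2$.

If $\eta=s_N$, take $\pi(x)=1/[2\{1+au(x_2)\}]$ on $B$, and $\pi=1/2$ elsewhere. Then $\pi\in[2/5,2/3]$ and $\|\pi-1/2\|_2\le ab^{1/2}\le s_N$. In the limiting model, for $X\in B$,
$$P(T=1,\,u=\pm1\mid X)=\frac{1\pm a}2\cdot\frac1{2(1\pm a)}=\frac14.$$
Untreated outcomes do not involve the sign. Hence the limiting law of the data does not depend on $a$.

In both cases, Le Cam's bound applies for large $J$.

**Part 3: the noiseless term.** Let $X$ be uniform and $\pi\equiv1/2$. Put $\delta:=n^{-\alpha/d}$ and $b:=b(\delta,n^{-1/2})$. Then $b\to0$, $nb\ge1$ and $\delta\le b$.

*Step 1: a base function.* We need a smooth function with a linear distribution function near its quantile, and with a level band of height $b$ that is roughly a ball of volume $b$. We place this band at a corner of the cube.

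Write $\bar x:=x_1+\dots+x_d$, and put $t_0:=\tau_0/4$, $\nu:=1+1/d!$ and $y_*:=3b/2$. Let $\zeta:[0,\infty)\to[0,1]$ be smooth, equal to one on $[0,t_0]$ and zero on $[2t_0,\infty)$. Define
$$m_*(x):=\{1-\zeta(\bar x)-\zeta(d-\bar x)\}(1-\tau+\nu y_*-x_1)+\zeta(\bar x)\bar x^d-\zeta(d-\bar x)(d-\bar x)^d.$$
Its derivatives are bounded uniformly in $n$.

For large $n$, the affine factor exceeds $t_0^d$ on $\{\bar x\le2t_0\}$ and is below $-t_0^d$ on $\{d-\bar x\le2t_0\}$. Thus, for $|y|<t_0^d$, the set $\{m_*\le y\}$ is obtained from $\{x_1\ge1-\tau+\nu y_*-y\}$ by adding $\{\bar x^d\le y\}$ and removing $\{(d-\bar x)^d<-y\}$. These simplices have volumes $\max(y,0)/d!$ and $\max(-y,0)/d!$. Hence
$$P\{m_*(X)\le y\}=\tau+\nu(y-y_*)\qquad(|y|<t_0^d).\tag{A.8}$$

*Step 2: transplanting Lemma A.3.* Parametrize a region $R$ near the origin by $z\in[0,1]^d$, through
$$\bar x^d=b(1+z_1),\qquad x_j/\bar x=(1+z_j)/(2d)\quad(j\ge2).$$
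Then $z$ is a fixed smooth function of $x/b^{1/d}$. The volume element is $dx=J_d\,b\,dz$, with $J_d:=d^{-1}(2d)^{1-d}$. On $R$ we have $m_*=b(1+z_1)$.

Apply Lemma A.3 with
$$A:=c_*\delta/b,\qquad h:=h_0(nb)^{-1/d},$$
where $h_0\le c_*$ is a small constant depending only on $d$. Define $m_\xi:=b\{1+g_\xi(z)\}$ on $R$ and $m_\xi:=m_*$ elsewhere. Let $Y(1)=m_\xi(X)$.

By property (i), $m_\xi$ is smooth, and for $0\le j\le\lceil\alpha\rceil$,
$$\|D^j(m_\xi-m_*)\|_\infty\le CbA(hb^{1/d})^{-j}\le C\delta n^{j/d}.$$
Interpolating between orders $\lceil\alpha\rceil-1$ and $\lceil\alpha\rceil$ gives $\|m_\xi-m_*\|_\alpha\le C\delta n^{\alpha/d}=C$. So $\|m_\xi\|_\alpha\le L$ when $L$ is large enough.

Suppose every group of coefficients has average $a$. By (A.8) and property (iii), formula (A.7) holds exactly, with
$$w=b/6,\qquad D=J_d\beta c_*\,a\delta.$$
We compare $a=0$ with $a=c_3(nb)^{-1/2}$, where $c_3\le c_*/2$ is small. Then $D\asymp c_3\Omega(\delta,n^{-1/2})$, and $D\le cw^\gamma$ by (2.2).

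*Step 3: the priors.* Let $U_{il}$ be independent, with a density $q$ supported in $[-c_*/4,c_*/4]$ such that $q^{1/2}$ is smooth. Let $\bar U_i$ be their average in group $i$, and put
$$\xi^{(a)}_{il}(U):=a+U_{il}-\bar U_i.$$
Every group has average exactly $a$, and $|\xi^{(a)}_{il}|\le c_*$. Both priors are therefore supported on $\mathcal P(0,0)$, and $\Delta$ is constant under each.

*Step 4: indistinguishability.* The treatments and covariates have the same law under both priors, so we condition on them. Let $S_i$ be the set of cells in group $i$ that contain a labeled point.

Each cell has probability at most $\epsilon_0/n$, where $\epsilon_0:=(2h_0)^d\le1/4$. The number of labeled points in group $i$ is thus binomial with mean at most $M\epsilon_0$. By Chebyshev's inequality,
$$P(|S_i|>M/2)\le16\epsilon_0/M.$$
There are at most $C_*M$ groups. Hence, outside an event of probability $16C_*\epsilon_0$, every group satisfies $|S_i|\le M/2$.

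When all groups do, define
$$V_{il}:=\begin{cases}a,&l\in S_i,\\-a|S_i|/(M-|S_i|),&l\notin S_i.\end{cases}$$
The array $V$ has average zero in each group. Consequently,
$$\xi^{(a)}_{il}(U)=\xi^{(0)}_{il}(U+V)\qquad\text{for every }l\in S_i.$$
By property (ii), the labels depend only on these coefficients. So the conditional total variation distance between the two laws of the labels is at most the distance between the laws of $U$ and $U+V$.

The squared Hellinger distance between $q$ and its translate by $v$ is at most $v^2\int\{(q^{1/2})'\}^2$, and squared Hellinger distance is subadditive over products. The conditional total variation distance is therefore at most
$$C\Big(\sum_{i,l}V_{il}^2\Big)^{1/2}\le C\Big(2a^2\sum_i|S_i|\Big)^{1/2}.$$
Since $E\sum_i|S_i|\le nP(X\in R)\le nb$, the two mixture laws are within total variation distance
$$16C_*\epsilon_0+C(2a^2nb)^{1/2}\le16C_*\epsilon_0+Cc_3.$$
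This is at most $1/2$ for small $h_0$ and $c_3$. The two values of $\Delta$ differ by at least $D/3\asymp\Omega(n^{-\alpha/d},n^{-1/2})$, which completes the proof. ∎

## References

Bakhvalov, N. S. (1959). On the approximate calculation of multiple integrals. *Vestnik Moskov. Univ.* 4, 3–18.

Balakrishnan, S., Kennedy, E. H. and Wasserman, L. (2023). The fundamental limits of structure-agnostic functional estimation. arXiv:2305.04116.

Blanchet, J., Chen, H., Lu, Y. and Ying, L. (2023). When can regression-adjusted control variates help? Rare events, Sobolev embedding and minimax optimality. *NeurIPS* 36.

Cannamela, C., Garnier, J. and Iooss, B. (2008). Controlled stratification for quantile estimation. *Ann. Appl. Stat.* 2, 1554–1580.

Chakrabortty, A. and Dai, G. (2022). A general framework for treatment effect estimation in semi-supervised and high dimensional settings. arXiv:2201.00468.

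Enss, G. C., Kohler, M., Krzyżak, A. and Platz, R. (2016). Nonparametric quantile estimation based on surrogate models. *IEEE Trans. Inform. Theory* 62, 5727–5739.

Falk, M. (1984). Relative deficiency of kernel type estimators of quantiles. *Ann. Statist.* 12, 261–268.

Firpo, S. (2007). Efficient semiparametric estimation of quantile treatment effects. *Econometrica* 75, 259–276.

Giles, M. B., Nagapetyan, T. and Ritter, K. (2015). Multilevel Monte Carlo approximation of distribution functions and densities. *SIAM/ASA J. Uncertain. Quantif.* 3, 267–295.

Jin, J. and Syrgkanis, V. (2024). Structure-agnostic optimality of doubly robust learning for treatment effect estimation. arXiv:2402.14264.

Kim, I., Wasserman, L., Balakrishnan, S. and Neykov, M. (2024). Semi-supervised U-statistics. arXiv:2402.18921.

Korostelev, A. P. and Tsybakov, A. B. (1993). *Minimax Theory of Image Reconstruction.* Springer.

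Krieg, D., Novak, E. and Sonnleitner, M. (2022). Recovery of Sobolev functions restricted to iid sampling. *Math. Comp.* 91, 2715–2738.

Mou, W., Wainwright, M. J. and Bartlett, P. L. (2022). Off-policy estimation of linear functionals: Non-asymptotic theory for semi-parametric efficiency. arXiv:2209.13075.

Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation.* Springer.

van der Vaart, A. W. and Wellner, J. A. (1996). *Weak Convergence and Empirical Processes.* Springer.

Wendland, H. (2005). *Scattered Data Approximation.* Cambridge University Press.

Zhang, Y., Liu, L. and Zhang, Z. (2026). Higher-order debiased estimators for general treatment models. arXiv:2606.01706.
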